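\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\allowdisplaybreaks

\title{{\Large Unconditional Quantile Regression with Highly Predictive Controls}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks whether controls that predict the outcome well make the unconditional quantile partial effect (UQPE) easier to estimate. We first show, with a sharp constant, that the efficiency bound for its numerator diverges as the prediction error vanishes, provided that the numerator stays away from zero and the treatment has bounded Fisher information. We then find the minimax rate for the UQPE at a given quantile as a function of the residual scale $\sigma$ and the dispersion of individual effects. The model has bounded effects and a smooth outcome density. Its black-box first stages predict the outcome to order $\sigma$, estimate the treatment score with error $\delta\in[N^{-1/2},N^{-1/4}]$, and obey a product rate condition. The minimax rate need not be monotone in $\sigma$. With a twice differentiable density and $\delta=N^{-1/4}$, it worsens from $N^{-2/5}$ to $N^{-3/8}$ as $\sigma$ falls. It then stays there if effects are heterogeneous, and improves to $N^{-1/2}$ if individuals with the same outcome have the same effect. One estimator attains the rate without knowing $\sigma$ or the dispersion.
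\begin{description}
\item[Keywords:] counterfactual analysis, covariate adjustment, doubly robust score, minimax rate
\end{description}
\end{abstract}

\newpage
\section{Introduction}

Controls are added to a policy study to make exogeneity credible and to absorb noise. For the average treatment effect, the second motive is well founded: a control that predicts the outcome but not the treatment never raises the efficiency bound \citep{hahn,rs}. We ask whether the same is true of the unconditional quantile partial effect (UQPE) of \citet{ffl}, and how the attainable precision changes as the controls explain more of the outcome.

Let $Y$ be the outcome and $X=(D,Z)$, where $D$ is a scalar treatment and $Z$ collects controls of any dimension. Write $m_y(x)=F_{Y|X=x}(y)$. Raising the treatment by $\varepsilon$ produces the distribution $F_Y^\varepsilon(y)=\E[m_y(D+\varepsilon,Z)]$, and
$$
UQPE(\tau)=\left.\frac{\partial Q_\tau(F_Y^\varepsilon)}{\partial\varepsilon}\right|_{\varepsilon=0}=-\frac{\theta(q_\tau)}{f_Y(q_\tau)},
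\qquad
\theta(y)=-\E[\omega(X)1\{Y\le y\}].
$$
Here $Q_\tau$ is the quantile operator, $q_\tau=Q_\tau(F_Y)$, and $\omega(d,z)=\partial_d\log p(d|z)$ is the score of the conditional density of the treatment.

\citet{suz} estimate this parameter with high-dimensional controls. Their doubly robust score delivers the numerator at the parametric rate, so that the kernel estimator of $f_Y$ accounts for the leading error and the controls do not affect the rate. Their conditions bound the conditional density of $Y$, however. The residual scale $\sigma$ must therefore stay away from zero no matter how many controls are added.

As an example, let $Y$ be disposable income and $D$ be hours of work. Once wage rates, family composition and other income are included in $Z$, little of $Y$ remains unexplained. The function $m_y$ is then close to an indicator. Its derivative, which enters the doubly robust score, is a spike of height $1/\sigma$ on a fraction $\sigma$ of the sample. Better prediction thus leaves fewer observations to carry the estimate.

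We obtain three results. First, this effect is general. If $R$ is the mean squared error of the best predictor of $1\{Y\le y\}$, then the variance $V$ of the efficient score for $\theta(y)$, whenever that score exists, satisfies
$$
\sqrt V\ \ge\ \frac{\pi}{8}\,\frac{|\theta(y)|}{\sqrt R}-\sqrt{\E[\omega(X)^2]},
$$
and $\pi/8$ is the best constant (Theorem \ref{thm:var}).

Second, we find the minimax rate for $UQPE(\tau)$ at a given $\tau$ (Theorems \ref{thm:upper} and \ref{thm:lower}). We assume bounded individual effects and a smooth outcome density. The first stages are black boxes that predict $Y$ to order $\sigma$, estimate $\omega$ with error $\delta\in[N^{-1/2},N^{-1/4}]$, and satisfy the usual product rate condition. The rate depends on $\sigma$ and on the dispersion $v$ of individual effects among those with the same outcome. When $\delta$ is not too small, it worsens over a range of $\sigma$ as the fit improves. When $v$ is small, it eventually improves again, because the noise in the numerator can be made to cancel the noise in the denominator. We construct a score with this property, and obtain an estimator and a confidence interval that adapt to $(\sigma,v)$ without a logarithmic loss.

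Third, in the same model, the hypothesis $UQPE(\tau)=0$ can no longer be tested uniformly at the parametric rate if $\sigma\to0$ and $\delta\sqrt N\to\infty$. Theorem \ref{thm:test} gives the rate that replaces it when the dispersion of effects is unrestricted.

Existing rates for the UQPE hold the residual scale fixed. \citet{ffl}, \citet{suz} and \citet{alejo} obtain the kernel rate. \citet{ks} reach the parametric rate under linear quantile regression, and show that this is not generally possible under distribution regression. They also note that the dispersion of conditional quantile effects given $Y=q_\tau$ drives the variance of the estimator of \citet{alejo}. We impose neither functional form. Our treatment of the first stages follows \citet{bkw} and \citet{js}. The latter show, for a broad class of regular linear functionals, that the optimal error is $N^{-1/2}$ plus the product of the first-stage errors. That product is at most $N^{-1/2}$ here, so the additional terms in our rate have another source. \citet{okubo} studies the choice of controls for treated-population and overlap-weighted effects.

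\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|$ for the $L^2$ norm under the population law, and $\wedge$ and $\vee$ for minimum and maximum. For a function $G$ of $d$ and other arguments, $G'$ is its derivative in $d$, and $S_aG$ is the function obtained by replacing $d$ with $d+a$. We put $I=\|\omega\|^2$. The level $\tau\in(0,1)$ is fixed.

\section{Matched Score, Estimation, and Inference for $UQPE(\tau)$}\label{sec:method}

We take as given three functions fitted on separate data: an estimate $\hat\omega$ of $\omega$, an estimate $\hat m_y$ of $m_y$ with values in $[0,1]$, and a point predictor $\hat r(X)$ of $Y$. None has to be differentiable. The user supplies a bound $\delta$ on the error of $\hat\omega$ and the number $s\ge1$ of derivatives of $f_Y$. These determine two scales,
$$
t=\frac{1}{\delta\sqrt N}\qquad\text{and}\qquad h=N^{-1/(2s+1)}.
$$
Let $K$ be a Lipschitz function on $\mathbb R$, supported on $[-1,1]$, with $\int K=1$ and $\int w^jK(w)dw=0$ for $1\le j<s$. For a threshold $y$ and a bandwidth $\ell$, put
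$$
K_\ell(w)=\frac1\ell K\Big(\frac{w-y}{\ell}\Big),\qquad H_\ell(w)=\int_w^\infty K_\ell .
$$

\subsection{Matched Score}

For a bounded function $G(x)$ that is Lipschitz in $d$, and a trial value $b$ of the UQPE, define
$$
\psi(G,\ell,b)=G'(X)-\hat\omega(X)\big(1\{Y\le y\}-G(X)\big)+bK_\ell(Y).
$$
Integration by parts gives $\E[G']=-\E[\omega G]$, and hence
\begin{equation}\label{eq:mean}
\E[\psi(G,\ell,b)]=\theta(y)+b\,\E[K_\ell(Y)]+\E[(\hat\omega-\omega)(G-m_y)].
\end{equation}
The estimator of \citet{suz} is the value of $b$ at which the sample mean of $\psi(\hat m_y,\ell,b)$ vanishes, with $y$ the sample quantile. By \eqref{eq:mean}, any other $G$ can be used at a bias of at most $\delta\|G-m_y\|$. We use this freedom in two ways.

The \emph{smoothed candidate} is the pair $(G_0,h)$, where
$$
G_0=\frac1{2t}\int_{-t}^tS_a\hat m_y\,da,\qquad G_0'=\frac{S_t\hat m_y-S_{-t}\hat m_y}{2t}.
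$$
This is the resmoothing device of \citet{klyne}. They use it to make a rough estimate of a smooth regression differentiable. Here it is useful even if $\hat m_y=m_y$.

The \emph{matched candidate} with bandwidth $\ell$ is the pair $(G_\ell,\ell)$, where
\begin{align}
G_\ell&=\frac1{2\ell}\int_{-\ell}^{\ell}\Big(S_aH_\ell(\hat r)+b\int_0^aS_wK_\ell(\hat r)\,dw\Big)da,\label{eq:G}\\
G_\ell'&=\frac1{2\ell}\Big((S_\ell-S_{-\ell})H_\ell(\hat r)+b\int_{-\ell}^\ell S_aK_\ell(\hat r)\,da\Big)-bK_\ell(\hat r).\label{eq:Gprime}
\end{align}
Suppose for a moment that $\hat r$ has slope $b$ in $d$. The first term of \eqref{eq:Gprime} is then zero, and $G_\ell'+bK_\ell(Y)=b\{K_\ell(Y)-K_\ell(\hat r)\}$. The kernel noise therefore cancels when the prediction error is small relative to $\ell$. The added term acts as a control variate based on integration by parts, as in \citet{oates}.

\subsection{Estimation Procedure}

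We use four independent i.i.d.\ subsamples, each of size $N$.
\begin{enumerate}
\item Set $y$ equal to the empirical $\tau$-th quantile of $Y$ in the first subsample.
\item In the second subsample, let $\tilde\theta$ and $\tilde f$ be the means of $\psi(G_0,h,0)$ and $K_h(Y)$. Set $b=-\tilde\theta/\tilde f$. (If $\tilde f\le0$, the output is arbitrary.)
\item Form the smoothed candidate and the matched candidates for all $\ell=2^{-j}\in[N^{-1/2},1]$. With $\|\cdot\|_N$ the empirical $L^2$ norm in the third subsample, choose the candidate $(\hat G,\hat\ell)$ that minimizes
$$
\hat J(G,\ell)=\ell^s+\delta\|G-\hat m_y\|_N+\frac{1+\|G'+bK_\ell(Y)\|_N}{\sqrt N}.
$$
\item With $\bar\psi$ the mean of $\psi(\hat G,\hat\ell,b)$ in the fourth subsample, report
$$
\widehat{UQPE}(\tau)=b-\bar\psi/\tilde f .
$$
\end{enumerate}

\subsection{Inference}

The criterion $\hat J$ adds a bound on the bias to an estimate of the noise, as in bias-aware inference \citep{ak}. Its minimum $\hat\rho=\hat J(\hat G,\hat\ell)$ serves as a margin of error, and we use the interval $\widehat{UQPE}(\tau)\pm C\hat\rho$ with $C$ as in Theorem \ref{thm:upper}. This constant depends on the regularity bounds, and we do not optimize it.

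\section{Asymptotic Theory}

The distribution of the data may change with $N$. Fix a constant $L\ge1$ and an integer $s\ge1$, and let $\Y=[q_\tau-2,q_\tau+2]$. The width of $\Y$ only fixes the unit of $Y$. The parameters
$$
\sigma\in(0,1],\qquad v\in[0,1],\qquad \delta\in[N^{-1/2},N^{-1/4}]
$$
may also change with $N$. The range of $\delta$ implies $N^{-1/4}\le t\le1$.

\begin{assumption}\label{as:reg}
\begin{enumerate}
\item[]
\item For almost every $z$, the density $p(\cdot|z)$ is absolutely continuous on $\mathbb R$, and $I\le L^2$.
\item $Y$ has a density $f_Y\le L$. On $\Y$, $f_Y\ge1/L$ and the first $s$ derivatives of $f_Y$ are bounded by $L$ in absolute value.
\item $|\E[\omega(X)|Y=y]|\le L$ for $y\in\Y$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:model}
\begin{enumerate}
\item[]
\item (Bounded effects) $Y=r(D,Z,U)$, where $U$ is independent of $D$ given $Z$, and $r$ is $L$-Lipschitz in $d\in\mathbb R$. We write $\kappa=r'(D,Z,U)$.
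\item (Dispersion of effects) $Var(\kappa|Y=y)\le L^2v^2$ for $y\in\Y$.
\item (Residual scale) The conditional density of $Y$ given $X$ is at most $L/\sigma$.
\end{enumerate}
\end{assumption}

The unobservable $U$ may have any dimension, and we take $m_y(d,z)=\Prob(r(d,z,U)\le y|Z=z)$. The value $v=1$ imposes no further restriction. The value $v=0$ says that the effect is a function of the outcome on $\Y$. It covers transformation models $Y=T(\beta D+g(Z)+U)$, including the first simulation design of \citet{suz}, and it allows the UQPE to vary with $\tau$.

\begin{assumption}\label{as:first}
The functions $(\hat\omega,\hat m_y,\hat r)$ are nonrandom and satisfy:
\begin{enumerate}
\item (Score) $\|\hat\omega-\omega\|\le\delta$.
\item (Product rate) $\delta\sup_{y\in\Y}\|\hat m_y-m_y\|\le N^{-1/2}$.
\item (Prediction) $\|Y-\hat r(X)\|\le L\sigma$, and $\E[(Y-\hat r(X))^2|Y=y]\le L^2\sigma^2$ for $y\in\Y$.
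\end{enumerate}
\end{assumption}

For fitted functions, this assumption and the results are read conditionally on the training data. Its first two parts are standard in debiased estimation. The third asks only that the predictor reach the order of the residual scale. The dimension of $Z$ matters only through these bounds.

\subsection{The Variance of the Doubly Robust Score}

For a fixed threshold $y$, let
$$
R=\E[m_y(1-m_y)],\qquad V=Var\big(m_y'(X)-\omega(X)(1\{Y\le y\}-m_y(X))\big).
$$
Thus $V$ is the variance of the score of \citet{suz} at the true nuisance functions. It is also the nonparametric efficiency bound for $\theta(y)$ \citep{ns}.

\begin{theorem}\label{thm:var}
Suppose that Assumption \ref{as:reg}.1 holds, that $m_y$ is locally absolutely continuous in $d$ with $\|m_y'\|<\infty$, and that $R>0$. Then
$$
\sqrt V\ge\frac\pi8\,\frac{|\theta(y)|}{\sqrt R}-\sqrt I .
$$
There are distributions with $I=1$ along which $R\to0$, $\theta(y)$ has a nonzero limit, and $\sqrt{RV}/|\theta(y)|\to\pi/8$.
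\end{theorem}

Controls that are independent of $D$ given the existing ones leave $\omega$, $I$ and $\theta(y)$ unchanged. If they drive $R$ to zero and $\theta(y)\ne0$, then they drive the efficiency bound to infinity. The proof adapts the argument by which \citet{mm} bound the energy of a transition between two phases.

Under Assumptions \ref{as:reg} and \ref{as:first}.3, $R$ at $y=q_\tau$ is at most a constant times $\sigma$ (Lemma \ref{lem:pred}). If the UQPE is bounded away from zero and $\sigma\to0$, the sample mean of the doubly robust score therefore has a standard deviation of order at least $(N\sigma)^{-1/2}$. We next determine how much of this loss is unavoidable.

\subsection{The Minimax Rate for $UQPE(\tau)$}

If $\sigma\ge t\wedge h$, define
\begin{equation}\label{eq:rate1}
\rho_N=N^{-s/(2s+1)}\vee(N\sigma)^{-1/2}.
\end{equation}
If $\sigma<t\wedge h$, define
\begin{equation}\label{eq:rate2}
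\rho_N=\frac1{\sqrt N}+\Big(\frac{v^2\delta^2}{N}\Big)^{1/4}+\Big(\frac{\sigma^2\delta^6}{N}\Big)^{1/8}+\Big(\frac{v^2}{N}\Big)^{\frac s{2s+1}}+\Big(\frac{\sigma^2}N\Big)^{\frac s{2s+3}}.
\end{equation}

\begin{theorem}\label{thm:upper}
For every $\alpha\in(0,1)$, there are $C$ and $N_0$, depending only on $(\alpha,L,s,K)$, with the following property. If $N\ge N_0$ and Assumptions \ref{as:reg}--\ref{as:first} hold, then
$$
\Prob\Big(|\widehat{UQPE}(\tau)-UQPE(\tau)|\le C\hat\rho\ \text{ and }\ \hat\rho\le C\rho_N\Big)\ge1-\alpha .
$$
\end{theorem}

\begin{theorem}\label{thm:lower}
There are $L_0$ and $c_0>0$, depending only on $(\tau,s)$, such that the following holds for all $L\ge L_0$, all $N$, and all $(\sigma,v,\delta)$ in the ranges above. There are two distributions that satisfy Assumptions \ref{as:reg}--\ref{as:first} with the same $(\hat\omega,\hat m_y,\hat r)$, whose values of $UQPE(\tau)$ differ by at least $2c_0\rho_N$, and whose $4N$-fold products are within total variation distance $1/3$.
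\end{theorem}

By Theorem \ref{thm:lower}, every estimator errs by at least $c_0\rho_N$ with probability at least $1/3$ under one of the two distributions, even if it knows $(\sigma,v)$. Every interval with coverage $1-\alpha$ under both has length at least $2c_0\rho_N$ with probability at least $2/3-2\alpha$. Hence $\rho_N$ is the minimax rate, and the procedure of Section \ref{sec:method} attains it without using $(\sigma,v)$.

We make three comments. First, the two distributions satisfy $\sup_y\|\hat m_y-m_y\|\le N^{-1/2}$. The loss thus persists when the distribution regression is estimated at the parametric rate. It does rely on $\omega$ being known only up to an $L^2$ error, and a correct parametric model for $\omega$ is outside the scope of the lower bound.

Second, the four nonparametric terms in \eqref{eq:rate2} have a common origin. On an outcome window of width $\ell\ge\sigma$, uncertainty about $\omega$ lets the UQPE move by $\delta\sqrt\ell$, and uncertainty about $f_Y$ lets it move by $\ell^s$. Dispersion of effects conceals a movement of size $v/\sqrt{N\ell}$, and residual noise conceals one of size $\sigma/\sqrt{N\ell^3}$. Each term balances one of the first two quantities against one of the last two.

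Third, comparing each term with $N^{-1/2}$ shows that the minimax rate is parametric if and only if
$$
v\vee\sigma^{1/3}=O\big(t\wedge N^{-1/(4s)}\big).
$$

\subsection{Testing $UQPE(\tau)=0$}

A zero UQPE is equivalent to $\theta(q_\tau)=0$, so that a test needs no density estimate. \citet{suz} use this fact to test at the parametric rate. Their rate is the case $\sigma\asymp1$ of
$$
\varrho_N=\{N(\sigma\vee t)\}^{-1/2}=(N\sigma)^{-1/2}\wedge\delta^{1/2}N^{-1/4}.
$$

\begin{theorem}\label{thm:test}
Consider the distributions that satisfy Assumptions \ref{as:reg}--\ref{as:first} with $v=1$.
\begin{enumerate}
\item For every $\alpha\in(0,1)$, there are $C$ and $N_0$, depending only on $(\alpha,L)$, such that for $N\ge N_0$ the test that rejects when $|\tilde\theta|>C\varrho_N$ has size at most $\alpha$, and has power at least $1-\alpha$ whenever $|UQPE(\tau)|>2LC\varrho_N$.
\item There are $L_0$ and $c_0>0$, depending only on $(\tau,s)$, such that for $L\ge L_0$ there are two distributions with a common first stage, one with $UQPE(\tau)=0$ and one with $UQPE(\tau)\ge c_0\varrho_N$, under which the rejection probabilities of any test differ by at most $1/3$.
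\end{enumerate}
\end{theorem}

\section{Illustrations}

Let $D,W_1,W_2,\dots$ be independent standard normal variables, and let $Y=D+\sum_j\alpha_jW_j$ with $\sum_j\alpha_j^2=1$. Controlling for $W_1,\dots,W_p$ leaves the residual variance $\sigma^2=\sum_{j>p}\alpha_j^2$, and the UQPE equals one for every $p$. At the median, a Gaussian integral gives
$$
V=\frac{1}{2\pi\sigma\sqrt{4-\sigma^2}}-\frac1{4\pi}+\E[D^2m_0(1-m_0)],
$$
where the last term lies in $[0,1/4]$. Thus $V<0.27$ with no controls, $V>0.71$ when $\sigma=0.1$, and $V>7.8$ when $\sigma=0.01$.

Table \ref{tab} evaluates $\rho_N$ for $s=2$ and $\delta=N^{-1/4}$. The fit improves from left to right. In the row $v=0$, estimation is hardest at the intermediate level $\sigma=N^{-1/4}$. In general, a range in which better prediction slows the rate exists whenever $t=o(h)$. For $s=2$, this means $N^{3/10}\delta\to\infty$.

\begin{table}[ht]
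\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\hline\hline
& $0\le\gamma\le\frac15$ & $\frac15\le\gamma\le\frac14$ & $\frac14\le\gamma\le\frac34$ & $\gamma\ge\frac34$\\
\hline
$v=1$ & $N^{-2/5}$ & $N^{-(1-\gamma)/2}$ & $N^{-3/8}$ & $N^{-3/8}$\\
$v=0$ & $N^{-2/5}$ & $N^{-(1-\gamma)/2}$ & $N^{-(5+4\gamma)/16}$ & $N^{-1/2}$\\
\hline\hline
\end{tabular}
\caption{Minimax rates for $UQPE(\tau)$ with $\sigma=N^{-\gamma}$, $s=2$ and $\delta=N^{-1/4}$.}
\label{tab}
\end{table}

\section{Conclusion}

Controls that predict the outcome are not always a source of precision in unconditional quantile regression. They can inflate the efficiency bound of the numerator without limit, and with a black-box estimate of the treatment score they can slow the minimax rate for the UQPE itself. When individuals with the same outcome respond alike, sufficiently accurate prediction reverses the loss, and the matched score reaches the parametric rate. Our minimax results concern rates at a given quantile. Sharp constants for the UQPE and bands that are uniform in $\tau$ remain open.

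\appendix
\section{Auxiliary Lemmas}

In Appendices A--C, $C$ denotes constants that depend only on $(\alpha,L,s,K)$ and may change from line to line.

\begin{lemma}\label{lem:basic}
Let Assumption \ref{as:reg}.1 hold, let $U$ be independent of $D$ given $Z$, and let $G$ be a bounded function of $(D,Z,U)$, defined for all $d\in\mathbb R$.
\begin{enumerate}
\item If $G$ is locally absolutely continuous in $d$ and $\E|G'|<\infty$, then $\E[G']=-\E[\omega G]$.
\item For every $a$, $\|S_aG\|\le\|G\|+\frac12|a|\sqrt I\,\sup|G|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditional density of $D$ given $(Z,U)$ is $p$, and $p'=0$ almost everywhere on $\{p=0\}$. For almost every value of $(Z,U)$, the function $Gp$ and its derivative are integrable in $d$. The derivative therefore integrates to zero, which gives part 1.

Let $|\cdot|_2$ be the $L^2$ norm for the product of Lebesgue measure and the law of $(Z,U)$. Differentiating $\sqrt{p+\epsilon}$ and letting $\epsilon\downarrow0$ shows that $\sqrt p$ is locally absolutely continuous with derivative $\omega\sqrt p/2$. Minkowski's inequality gives $|S_{-a}\sqrt p-\sqrt p|_2\le|a|\sqrt I/2$. Part 2 follows from $\|S_aG\|=|G\,S_{-a}\sqrt p|_2$.
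\end{proof}

The representation in the next lemma is known under other conditions \citep{ffl,hong}.

\begin{lemma}\label{lem:id}
Under Assumptions \ref{as:reg} and \ref{as:model}.1, $\theta$ and $u=-\theta/f_Y$ are $C$-Lipschitz on $\Y$. On this interval $u(y)$ is a version of $\E[\kappa|Y=y]$, and $UQPE(\tau)=u(q_\tau)$.
\end{lemma}

\begin{proof}
The derivative of $\theta$ is $-\E[\omega|Y=y]f_Y(y)$, so the Lipschitz bounds follow from Assumption \ref{as:reg}. For a continuous compactly supported $\varphi$, apply Lemma \ref{lem:basic}.1 to $G=\int_Y^\infty\varphi$. This gives $-\E[\kappa\varphi(Y)]=\int\varphi\theta$, which identifies $u$.

Next, $F_Y^\varepsilon(y)=\E\int m_y(w,Z)p(w-\varepsilon|Z)dw$. Translation of $p$ is differentiable in $L^1$, so $F_Y^\varepsilon=F_Y+\varepsilon\theta+o(\varepsilon)$ uniformly in $y$. Since $\theta$ and $f_Y$ are continuous and $f_Y>0$ near $q_\tau$, inverting gives $Q_\tau(F_Y^\varepsilon)=q_\tau+\varepsilon u(q_\tau)+o(\varepsilon)$.
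\end{proof}

\begin{lemma}\label{lem:pred}
Let Assumptions \ref{as:reg} and \ref{as:first}.3 hold, with $|y-q_\tau|\le1$ and $\ell\le1$. Then
$$
\|H_\ell(\hat r)-H_\ell(Y)\|+\ell\,\|K_\ell(\hat r)-K_\ell(Y)\|\le C\sigma/\sqrt\ell .
$$
If also $\ell\ge\sigma$, then $\|H_\ell(\hat r)-1\{Y\le y\}\|\le C\sqrt\ell$. In particular, $R\le C\sigma$.
\end{lemma}

\begin{proof}
Let $g$ be $H_\ell$ or $\ell K_\ell$. It is bounded by $C$, is $C/\ell$-Lipschitz, and is constant on each side of $[y-\ell,y+\ell]$. If $|Y-y|>2\ell$, then $g(\hat r)\ne g(Y)$ requires $|\hat r-Y|\ge|Y-y|/2$. In all cases, therefore,
$$
|g(\hat r)-g(Y)|^2\le\frac{C(\hat r-Y)^2}{(\ell\vee|Y-y|)^2}.
$$
The expectation over $\{Y\in\Y\}$ is at most $C\sigma^2\int(\ell\vee|w|)^{-2}dw\le C\sigma^2/\ell$. Elsewhere $|Y-y|\ge1$, and the expectation is at most $C\sigma^2$. This proves the first claim. The second follows from $\|H_\ell(Y)-1\{Y\le y\}\|\le C\sqrt\ell$. For the third, take $\ell=\sigma$ and recall that $m_y$ is the best predictor of $1\{Y\le y\}$.
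\end{proof}

\section{Proof of Theorem \ref{thm:var}}

Write $m=m_y$ and $\theta=\theta(y)=-\E[\omega m]$. Let $\Gamma(w)=\int_0^w\sqrt{x(1-x)}\,dx$, so that $\Gamma(1)=\pi/8$. The function $\Gamma(w)-\pi w/8$ vanishes at $0$ and $1$, and its derivative is bounded by $\pi/8$ in absolute value. Hence
$$
\Big|\Gamma(w)-\frac\pi8w\Big|\le\frac\pi8\{w\wedge(1-w)\}\le\frac\pi8\sqrt{w(1-w)}.
$$
By Lemma \ref{lem:basic}.1 and two applications of the Cauchy--Schwarz inequality,
$$
\|m'\|\sqrt R\ge\big|\E[m'\sqrt{m(1-m)}]\big|=|\E[\omega\Gamma(m)]|\ge\frac\pi8\big(|\theta|-\sqrt{IR}\big).
$$
The same lemma gives $\E[m']=\theta$ and $\E[\omega]=0$, so $|\theta|=|\E[\omega(m-1/2)]|\le\sqrt I/2$. The residual $1\{Y\le y\}-m$ has mean zero given $X$, so
$$
\sqrt V\ge\|m'-\theta\|\ge\|m'\|-\sqrt I/2 .
$$
The inequality follows because $\pi/8+1/2<1$.

For sharpness, take $y=0$ and $Y=D+\sigma e$, where $D$ has the standard normal density $\varphi$ and $e$ is independent of $D$ with density $f_e(w)=\frac12\cos w$ on $[-\pi/2,\pi/2]$. Then $F_e(1-F_e)=f_e^2$ and $\int f_e^2=\pi/8$. It follows that $\|m'\|^2=R/\sigma^2$, and that $R/\sigma\to\varphi(0)\pi/8$ and $\theta\to-\varphi(0)$ as $\sigma\to0$. Since $V=\|m'\|^2+O(1)$, we obtain $RV/\theta^2\to(\pi/8)^2$. \qed

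\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:test}.1}

We treat the four subsamples in order, conditioning on the earlier ones. For each we discard an event of probability at most $\alpha/4$. Let $J(G,\ell)$ be $\hat J(G,\ell)$ with population norms. Note that Assumption \ref{as:first}.2 reads $\|\hat m_y-m_y\|\le t$.

\medskip\noindent\emph{Step 1: the quantile.} Since $f_Y\ge1/L$ on $\Y$, Chebyshev's inequality for the empirical distribution function gives $|y-q_\tau|\le CN^{-1/2}\le1$ for large $N$. By Lemma \ref{lem:id},
\begin{equation}\label{eq:q}
|\theta(y)-\theta(q_\tau)|+|u(y)-UQPE(\tau)|\le CN^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the smoothed candidate and the pilot.} For $|a|\le t$, Assumption \ref{as:model}.1 implies
$$
|S_am_y-m_y|\le\Prob(|Y-y|\le Lt\mid X).
$$
The right side is at most $1\wedge(2L^2t/\sigma)$ and has mean at most $2L^2t$. Thus $\|S_am_y-m_y\|\le Ct(\sigma\vee t)^{-1/2}$. Lemma \ref{lem:basic}.2 gives $\|S_a(\hat m_y-m_y)\|\le Ct$. Consequently,
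$$
\|G_0-m_y\|+t\|G_0'\|\le Ct(\sigma\vee t)^{-1/2}.
$$
By \eqref{eq:mean}, $\|\hat\omega\|\le L+1$ and $\delta t=N^{-1/2}$, the bias and the standard deviation of $\tilde\theta$ are at most $C\varrho_N$. For every $\ell\le1$, we also have $|\E K_\ell(Y)-f_Y(y)|\le C\ell^s$ by Taylor's theorem, and $\|K_\ell(Y)\|\le C\ell^{-1/2}$. Since $h^s=(Nh)^{-1/2}$, Chebyshev's inequality yields
$$
|\tilde\theta-\theta(y)|\le C\varrho_N,\qquad|\tilde f-f_Y(y)|\le Ch^s .
$$
The constant in the first bound does not involve $(s,K)$. Together with \eqref{eq:q} and $|\theta(q_\tau)|\ge|UQPE(\tau)|/L$, that bound proves Theorem \ref{thm:test}.1.

Both $\varrho_N$ and $h^s$ are at most $N^{-1/3}$. For large $N$ we therefore have $\tilde f\ge1/(2L)$, $|b|\le C$, and
\begin{equation}\label{eq:pilot}
|b-u(y)|+|\tilde f-f_Y(y)|\le CN^{-1/3},\qquad J(G_0,h)\le C(h^s+\varrho_N).
\end{equation}

\medskip\noindent\emph{Step 3: the matched candidates.} Let $\sigma\vee N^{-1/2}\le\ell\le1$, and put $\Sigma=1+(v+\sigma/\ell)/\sqrt\ell$. For $|a|\le\ell$, define
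$$
W_a=S_aH_\ell(\hat r)-H_\ell(\hat r)+b\int_0^aS_wK_\ell(\hat r)\,dw .
$$
Regard $Y$ as the function $r$ of $(D,Z,U)$. The chain rule gives $S_aH_\ell(Y)-H_\ell(Y)=-\int_0^aS_w[\kappa K_\ell(Y)]dw$. Subtracting,
$$
W_a=(S_a-S_0)[H_\ell(\hat r)-H_\ell(Y)]+\int_0^aS_w[bK_\ell(\hat r)-\kappa K_\ell(Y)]\,dw .
$$
By Assumption \ref{as:model}.2, Lemma \ref{lem:id} and \eqref{eq:pilot},
$$
\|(\kappa-b)K_\ell(Y)\|\le C(v+\ell+N^{-1/3})/\sqrt\ell\le C\Sigma .
$$
With Lemma \ref{lem:pred}, the first bracket in $W_a$ has norm at most $C\ell\Sigma$, and the second has norm at most $C\Sigma$. Their suprema are at most $C$ and $C/\ell$. Lemma \ref{lem:basic}.2 and Minkowski's inequality now give $\|W_a\|\le C\ell\Sigma$.

Equations \eqref{eq:G} and \eqref{eq:Gprime} can be written as
$$
G_\ell=H_\ell(\hat r)+\frac1{2\ell}\int_{-\ell}^\ell W_a\,da,\qquad
G_\ell'+bK_\ell(Y)=\frac{W_\ell-W_{-\ell}}{2\ell}+b\{K_\ell(Y)-K_\ell(\hat r)\}.
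$$
Hence $\|G_\ell'+bK_\ell(Y)\|\le C\Sigma$. Since $\ell\Sigma\le3\sqrt\ell$, Jensen's inequality and Lemma \ref{lem:pred} give $\|G_\ell-m_y\|\le\|G_\ell-1\{Y\le y\}\|\le C\sqrt\ell$. We conclude that
\begin{equation}\label{eq:Jl}
J(G_\ell,\ell)\le C\{N^{-1/2}+\beta(\ell)+\nu(\ell)\},\quad\text{where }
\beta(\ell)=\delta\sqrt\ell\vee\ell^s,\ \ \nu(\ell)=\frac{v\vee(\sigma/\ell)}{\sqrt{N\ell}}.
\end{equation}

\medskip\noindent\emph{Step 4: some candidate has $J\le C\rho_N$.} If $\sigma\ge t\wedge h$, this follows from \eqref{eq:pilot}. Suppose that $\sigma<t\wedge h$. The function $\beta$ is increasing and $\nu$ is decreasing, with $\beta(\sigma)\le(N\sigma)^{-1/2}=\nu(\sigma)$ and $\beta(1)\ge\nu(1)$. They therefore cross at some $\ell_*\in[\sigma,1]$, and $\beta(\ell_*)=\sup_{\ell>0}\{\beta(\ell)\wedge\nu(\ell)\}$. This supremum is the largest of the four values obtained by equating one term of $\beta$ with one term of $\nu$. These values are the last four terms of \eqref{eq:rate2}, so
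\begin{equation}\label{eq:cross}
N^{-1/2}+\beta(\ell_*)\le\rho_N\le N^{-1/2}+4\beta(\ell_*).
\end{equation}
Moreover, $\beta(N^{-1/2})\le N^{-1/2}$ because $\delta\le N^{-1/4}$. The claim follows from \eqref{eq:Jl} at the smallest dyadic $\ell\ge\ell_*\vee N^{-1/2}$.

\medskip\noindent\emph{Step 5: selection.} Markov's inequality, applied to the candidate of Step 4, gives $\hat\rho\le C\rho_N$. For a bounded function $\xi$ and $M>0$, Chebyshev's inequality gives
$$
\Prob\big(\|\xi\|^2>2\|\xi\|_N^2+M\big)\le\frac{4\|\xi\|^2\sup\xi^2}{N(\|\xi\|^2+M)^2}\le\frac{\sup\xi^2}{NM}.
$$
Apply this to $\xi=(G-\hat m_y)/t$ and $\xi=G'+bK_\ell(Y)$ for every candidate. All candidates satisfy $|G|\le C$, so the first function is bounded by $CN^{1/4}$. The second is bounded by $C/\ell$ for a matched candidate, and by $CN^{1/3}$ for the smoothed one. The grid is geometric and $\ell\ge N^{-1/2}$, so the squared suprema sum to at most $CN$. Take $M$ to be a large constant. Since $\delta=N^{-1/2}/t$, a union bound gives $J\le C\hat J$ for all candidates simultaneously. In particular, $J(\hat G,\hat\ell)\le C\hat\rho$.

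\medskip\noindent\emph{Step 6: the update.} Equation \eqref{eq:mean}, Assumption \ref{as:first} and Chebyshev's inequality give
$$
|\bar\psi-\theta(y)-bf_Y(y)|\le CJ(\hat G,\hat\ell)\le C\hat\rho .
$$
Because $\theta(y)=-u(y)f_Y(y)$,
$$
\widehat{UQPE}(\tau)-u(y)=\{b-u(y)\}\Big(1-\frac{f_Y(y)}{\tilde f}\Big)-\frac{\bar\psi-\theta(y)-bf_Y(y)}{\tilde f}.
$$
The first term is at most $CN^{-2/3}$ in absolute value by \eqref{eq:pilot}. Since $\hat\rho\ge N^{-1/2}$, \eqref{eq:q} completes the proof. \qed

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:test}.2}

Here $C$ depends only on $(\tau,s)$, and $c>0$ is a small constant chosen last. Write $d_H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. This quantity is subadditive over products, and $d_H$ bounds the total variation distance \citep[Section 2.4]{tsybakov}. It therefore suffices to construct pairs with the required separation and with $d_H^2\le Cc^2/N$.

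\subsection{Building Blocks}

Let $\Lambda$ be the logistic distribution function, with density $p_0\le1/4$ and score $\omega_0=1-2\Lambda$. We always take $\hat\omega=\omega_0$. Let $e$ be independent of $X$ with the Laplace density $\exp(-|w|)/2$, and let $\lambda_\sigma$ be the density of $\sigma e$. Put $f_0=p_0*\lambda_\sigma$, with distribution function $F_0$ and $\tau$-th quantile $q_0$. Uniformly in $\sigma\le1$, $q_0$ is bounded, each derivative of $f_0$ is bounded, and $f_0$ is bounded below on compact sets.

Every distribution below has the form $Y=T(M+\sigma e)$, with the following properties:
\begin{itemize}
\item $M$ is a function of $X$ that is $1$-Lipschitz in $d$, and its density lies between $p_0/2$ and $1$;
\item the $\tau$-th quantile of $M+\sigma e$ is within $1$ of $q_0$;
\item $1/2\le T'\le2$, $|\hat r-T(M)|\le\sigma$, and $|\omega|\le2$.
\end{itemize}
In particular, $|Y-\hat r|\le\sigma(1+2|e|)$ and $\E[e^2|M+\sigma e=w]\le4/f_0(w)$. For large $L$, these properties imply all of Assumptions \ref{as:reg}--\ref{as:first} except four: the bound on the derivatives of $f_Y$, the bound on the dispersion of effects, and the accuracy of $\hat\omega$ and of $\hat m_y$. We check those separately, and compute each UQPE from Lemma \ref{lem:id}.

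Fix a smooth $\phi$ supported in $(-1,1)$ with $\phi(0)=0$ and $\phi'(0)=1$. We use widths $\ell\in[N^{-1/2},1]$ and amplitudes $A>0$ that satisfy one of the conditions
$$
\text{(F)}\quad A\le c\ell^s,\qquad\qquad\text{(S)}\quad A\le c\delta\sqrt\ell\ \text{ and }\ \ell\ge\sigma .
$$
Call $\eta$ a \emph{bump} if it is smooth, is supported in $[q_0-\ell,q_0+\ell]$, integrates to zero, and satisfies $|\eta^{(k)}|\le CA\ell^{-k}$ for $0\le k\le s+3$. Put $\eta^\sharp=\eta-\sigma^2\eta''$. The Fourier transform of $\lambda_\sigma$ is $(1+\sigma^2\xi^2)^{-1}$, so
$$
\eta^\sharp*\lambda_\sigma=\eta .
$$
If $\ell\ge\sigma$, then $|\eta^\sharp|\le CA$ and $|(\eta^\sharp)'|\le CA/\ell$.

Under (S), consider replacing the treatment density $p_0$ by $p_0+k\eta^\sharp$ with $|k|\le2$. The score changes only on an interval of length $2\ell$, and by at most $CA/\ell\le Cc\delta/\sqrt\ell\le Cc$. For small $c$, the new density therefore satisfies
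\begin{equation}\label{eq:design}
|\omega|\le2,\qquad\|\omega-\omega_0\|\le CA/\sqrt\ell\le\delta,\qquad\int\big(\sqrt{p_0+k\eta^\sharp}-\sqrt{p_0}\big)^2\le CA^2\ell .
\end{equation}

\subsection{Three Pairs of Distributions}

\noindent\emph{Pair 1: moving the quantile.} Take $M=D$, $T(w)=w+\log(1+\exp w)$ and $\hat r=T(D)$. Let $D$ have density $p_0$ under $P_0$, and $p_0(\cdot-cN^{-1/2})$ under $P_1$. The conditional law of $Y$ is the same under both, and we take $\hat m_y=m_y$. The scores differ by at most $cN^{-1/2}\le\delta$, and $d_H^2\le c^2/N$. The derivatives of $f_Y$ are bounded. The effect $\kappa=T'(T^{-1}(Y))$ is a function of $Y$. The two values of the UQPE are $1+\Lambda(q_0)$ and $1+\Lambda(q_0+cN^{-1/2})$, and they differ by at least $cN^{-1/2}/C$.

\medskip\noindent\emph{Pair 2: relabeling the outcome.} Suppose that (F) or (S) holds and that
\begin{equation}\label{eq:p2}
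A\le c\,\frac{1\wedge(\sigma/\ell)}{\sqrt{N\ell}}.
\end{equation}
Under $P_0$, let $D\sim p_0$ and $Y=D+\sigma e$, so that the UQPE is one. Take $\hat r=D$, and let $\hat m_y$ be the conditional distribution function under $P_0$. Under $P_1$, let $Y=T(D+\sigma e)$, where
$$
T(w)=w+\zeta(w),\qquad\zeta(w)=A\ell\,\phi\Big(\frac{w-q_0}\ell\Big).
$$
By \eqref{eq:p2}, $|\zeta|\le CA\ell\le\sigma$. The law of $D$ under $P_1$ depends on the case.

In case (F), keep $D\sim p_0$. The first $s+1$ derivatives of $T$, and hence of $T^{-1}$, are bounded. Thus $F_Y=F_0\circ T^{-1}$ has $s+1$ bounded derivatives.

In case (S), let $\eta=(F_0\circ T-F_0)'$. Applying the Leibniz rule to
$$
F_0(T(w))-F_0(w)=\zeta(w)\int_0^1f_0(w+x\zeta(w))\,dx
$$
shows that $\eta$ is a bump. Give $D$ the density $p_0+\eta^\sharp$, to which \eqref{eq:design} applies. Then $D+\sigma e$ has distribution function $F_0\circ T$, so that $F_Y=F_0$ exactly.

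In both cases $q_\tau=q_0$, the effect $\kappa=T'(T^{-1}(Y))$ is a function of $Y$, and the UQPE is $T'(q_0)=1+A$. The functions $m_y$ and $\hat m_y$ are translates in $d$ by $T^{-1}(y)-y$, and $\int\lambda_\sigma^2=1/(4\sigma)$. Therefore
$$
\|\hat m_y-m_y\|\le\frac{CA\ell}{\sqrt\sigma}\le Cc\,\frac{\ell\wedge\sigma}{\sqrt{N\ell\sigma}}\le N^{-1/2}.
$$

It remains to bound $d_H^2$. The conditional density of $Y$ under $P_1$ is $\lambda_\sigma(T^{-1}(y)-d)\,(T^{-1})'(y)$. First change the conditional law, holding the density of $D$ at $p_0$. Bound $p_0$ by $1/4$ and integrate over $d$ before $y$, using $\int\{\sqrt{\lambda_\sigma(w+a)}-\sqrt{\lambda_\sigma(w)}\}^2dw\le a^2/(4\sigma^2)$. The squared distance of this change is at most
$$
\int\Big\{\big(\sqrt{(T^{-1})'(y)}-1\big)^2+\frac{(T^{-1}(y)-y)^2}{\sigma^2}\Big\}dy\le CA^2\ell\Big(1+\frac{\ell^2}{\sigma^2}\Big).
$$
In case (S), then change the density of $D$, at a squared distance of at most $CA^2\ell$. The triangle inequality and \eqref{eq:p2} give $d_H^2\le Cc^2/N$.

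\medskip\noindent\emph{Pair 3: a small group that does not respond.} Suppose that (F) or (S) holds and that
\begin{equation}\label{eq:p3}
\sigma\le\ell\le v^2,\qquad A\le cv/\sqrt{N\ell}.
\end{equation}
Let $Z=(B,W)$, where $B\in\{0,1\}$ and $\Prob(B=0)=\mu=v^2/2$. Put $M=BD+(1-B)W$ and $Y=M+\sigma e$, so that $\kappa=B$. Take $\hat r=M$ and $\hat m_y=m_y$, which are the same under both distributions. Under $P_0$, the variables $B$, $W$ and $D$ are independent, and $W$ and $D$ have density $p_0$. The UQPE is $1-\mu$.

Take the bump $\eta(w)=A\phi'((w-q_0)/\ell)$. It satisfies $\eta(q_0)=A$ and $\int_{-\infty}^{q_0}\eta=0$. Under $P_1$, change the density of $W$ given $B=0$ to $p_0-\eta^\sharp/\mu$. This is a density for small $c$, because $v^2N\ell\ge N\ell^2\ge1$ implies $A\le cv^2$.

In case (F), make no other change. Then $f_Y=f_0-\eta$ has $s$ bounded derivatives, $q_\tau=q_0$, and the UQPE is $(1-\mu)f_0(q_0)/\{f_0(q_0)-A\}$.

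In case (S), also change the density of $D$ given $Z$ to $p_0+\eta^\sharp/(1-\mu)$ when $B=1$, and apply \eqref{eq:design}. Then $f_Y=f_0$, and the UQPE is $1-\mu+A/f_0(q_0)$.

In both cases the UQPE changes by at least $A$. Under both distributions, $Var(\kappa|Y=y)\le\Prob(B=0|Y=y)\le Cv^2$ on $\Y$. Finally, $d_H^2\le CA^2\ell/\mu\le Cc^2/N$.

\subsection{Proof of Theorem \ref{thm:lower}}

Suppose that $\sigma\ge t\wedge h$. Take $\ell=\sigma\wedge h$ and $A=c(N\ell)^{-1/2}=c\rho_N$, so that \eqref{eq:p2} holds. If $\ell=h$, then (F) holds. Otherwise $\ell=\sigma\ge t$, and (S) holds. Pair 2 gives the result.

Suppose that $\sigma<t\wedge h$, and recall \eqref{eq:cross}. If $\beta(\ell_*)\le N^{-1/2}$, use Pair 1. Otherwise $\ell_*>N^{-1/2}$. Take $\ell=\ell_*\ge\sigma$ and $A=c\beta(\ell)=c\nu(\ell)\ge c\rho_N/5$. Then (F) or (S) holds by the definition of $\beta$. If $\sigma/\ell\ge v$, then \eqref{eq:p2} holds and we use Pair 2. If $v>\sigma/\ell$, then $v/\sqrt{N\ell}=\nu(\ell)>N^{-1/2}$, so that $v^2>\ell$. Thus \eqref{eq:p3} holds and we use Pair 3. \qed

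\subsection{Proof of Theorem \ref{thm:test}.2}

Take $\ell=\sigma\vee t$ and $A=c(N\ell)^{-1/2}=c\varrho_N$, so that (S) holds, and let $\eta$ be as in Pair 3. Let $Z=\pm1$ with equal probabilities, $M=ZD$ and $Y=M+\sigma e$. Take $\hat r=M$ and $\hat m_y=m_y$. Given $Z$, let $M$ have density $p_0$ under $P_0$ and $p_0+Z\eta^\sharp$ under $P_1$. Since $p_0$ is symmetric, \eqref{eq:design} applies for each value of $Z$, and $d_H^2\le Cc^2/N$. Under both distributions, $f_Y=f_0$ and $\kappa=Z$. The UQPE is zero under $P_0$, and is $A/f_0(q_0)\ge A$ under $P_1$. \qed

\end{document}
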